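# The cost of counting noisy memories

Claude

*Autonomous unpublished manuscript*

## 1. Methods

**Overview.** Dasgupta, Hattori and Navlakha¹ proposed the 1-2-3-many sketch as a model of how a brain counts stimuli. Its main theoretical advantage is its size: it needs $O(N)$ synapses for $N$ distinct items, whatever the total number $n$ of observations. That guarantee concerns exact repetitions, which a sensory system never receives.

We determine the cost of counting when every presentation carries fresh noise. Suppose two presentations of an item have correlation $\rho<1$. Over *all* binary encoders and *all* plasticity rules driven by presynaptic spikes, the least number of synapses with which a summing output neuron can count is

$$m=n^{\kappa\Gamma+o(1)},\qquad \kappa=\frac{2}{1+\rho^2},\qquad 
\Gamma=\begin{cases}\big(\sqrt{\rho\alpha}+\sqrt{(1-\rho)(1-\alpha)}\big)^2 & \text{if } \alpha\le\rho\\ 1&\text{if }\alpha\ge\rho,\end{cases}\tag{1}$$

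where $N=n^\alpha$. So noise forces a polynomial dependence on $n$. The optimum is attained by the storage mechanism of the 1-2-3-many sketch: random projection, a threshold, and anti-Hebbian depression. If the output neuron may send one bit back to its synapses, the cost falls to $N^{1+o(1)}\ln^2 n$.

**Stimuli and schedules.** There are $N$ items, with independent prototypes $\mu_1,\dots,\mu_N\sim N(0,I_d)$. A *presentation* of item $i$ is a vector

$$x=\sqrt{\rho}\,\mu_i+\sqrt{1-\rho}\,g,$$

where $g\sim N(0,I_d)$ is drawn afresh each time. A *schedule* assigns to each of $n$ time steps either one item or nothing, independently of these vectors. Afterwards the circuit receives a *query* $y$, which is one more presentation of some item. We write $f$ for the number of times that item appears in the schedule.

**Conventions.** The correlation $0<\rho<1$ is fixed, and $n\to\infty$. We put $L=\ln n$ and assume $L^4\le N\le n$. All $o(1)$ terms are uniform in $N$, $d$ and the schedule. We write $\gamma$ for standard Gaussian measure and $\bar\Phi$ for the standard normal tail. The Hermite polynomials $\mathrm{He}_k$ are defined by $e^{bs-b^2/2}=\sum_k b^k\mathrm{He}_k(s)/k!$.

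## 2. Note 1: Local and gated circuits

A *local circuit* of size $m$ has three parts.

- (a) **Cells.** Cell $j$ spikes when the stimulus lies in a measurable set $A_j\subseteq\mathbb R^d$. It is silent during empty steps.
- (b) **Synapses.** On query $y$, synapse $j$ transmits a real number $Y_j=F_j(y,z_j)$. Here $z_j\in\{0,1\}^n$ is the spike train of its own cell, and $F_j$ is any measurable function.
- (c) **Output.** The response is $S=Y_1+\dots+Y_m$.

As in the original model,¹ the wiring is random: the pairs $(A_j,F_j)$ are i.i.d. Their distribution is arbitrary and may depend on $N,n,d,\rho$. Synapses may have unlimited precision, hidden states, decay, clocks and randomness.

We also consider *hand-wired* circuits. Here the pairs $(A_j,F_j)$ are fixed in any way, which allows winner-take-all layers and deep encoders, but transmission is quantal. That is, $S=\sum_j\Pi_jY_j$, with independent Poisson(1) variables $\Pi_j$.

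**Definition 1** *A response is* correct *if $|S-f|<1/2$ when $f\le2$, and $S>5/2$ when $f\ge3$. A circuit* counts *if the following holds for every schedule and every queried item. With probability at least $1-n^{-3}$ over the stimuli, the response is correct with probability at least $0.9$ over the circuit's own randomness.*

The exceptional set of stimuli plays the part of the separation assumption in the noiseless analysis.

### 2.1 Two sketches

Both sketches have a fixed slack parameter $0<\epsilon\le 1/3$. Define

$$\Gamma_\epsilon=\max\Big\{\big(\sqrt\rho\,\xi+\sqrt{1-\rho}\,\zeta\big)^2:\ \xi^2\le\alpha+\epsilon,\ \ \xi^2+\zeta^2\le1+\epsilon\Big\}.$$

Then $\Gamma_0=\Gamma\in[1-\rho,1]$, and $\Gamma_\epsilon\to\Gamma$ uniformly in $\alpha$ as $\epsilon\to0$.

**Noise-tolerant 1-2-3-many sketch** (a local circuit). Fix $0<\beta\le\infty$ and set

$$a=\sqrt{2\Gamma_\epsilon L},\qquad b=\frac{\rho a}{1+\rho^2},\qquad D=2\Big\lceil L/\sqrt{\ln L}\Big\rceil,\qquad P=(1-e^{-\beta})\,\bar\Phi(a-\rho b).$$

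- Draw independent uniform unit vectors $\theta_j$, and initialize $w_j=1$.
- On presentation $x$, multiply $w_j$ by $e^{-\beta}$ whenever $\theta_j\cdot x>a$.
- On query $y$, respond with $S=-\frac1{mP}\sum_jw_j\,r(\theta_j\cdot y)$, where

$$r(s)=e^{bs-b^2/2}-\ell(s),\qquad \ell(s)=\sum_{k<D}\frac{b^k}{k!}\mathrm{He}_k(s).$$

The weights evolve as in the threshold formulation of the original sketch. The change is in how they are read: with an exponential firing rate, minus a baseline $\ell$.

**Gated sketch** (not a local circuit). Let $D'$ be the least odd integer with $L^{D'}\ge N$. For $Z\sim N(0,1)$, put

$$r_0(s)=\frac{\mathrm{He}_{D'}(s)}{\rho^{D'}\,\mathbb E[\mathrm{sign}(Z)\mathrm{He}_{D'}(Z)]},$$

and let $r_1$ be $r_0$ clipped to $[-N^\epsilon,N^\epsilon]$.

- Draw independent $\theta_j\sim N(0,I_d)$, and initialize $w_j=0$.
- On any input $x$, respond with $S=-\frac1m\sum_jw_j\,r_1(\theta_j\cdot x/\|x\|)$.
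- If $S\le5/2$, set $w_j=w_j-\mathrm{sign}(\theta_j\cdot x)$ for all $j$. Otherwise leave the weights alone.

## 3. Note 2: Theoretical analysis

### 3.1 The size of local circuits

**Theorem 2** *Let $\kappa$ and $\Gamma$ be as in (1).*

*(a) In every dimension $d$, a local circuit that counts has $m\ge n^{\kappa\Gamma-o(1)}$. This holds for both randomly wired and hand-wired circuits.*

*(b) If $d\ge L^6$, the noise-tolerant 1-2-3-many sketch counts with $m=O(n^{\kappa\Gamma_\epsilon}L)$.*

*Hence for $d\ge L^6$, the smallest randomly wired local circuit that counts has size $n^{\kappa\Gamma+o(1)}$.*

The formula has two phases. While $n\le N^{1/\rho}$, the size is $n^{\kappa+o(1)}$, and a repetition costs as much as a new item. Beyond that point repetitions are cheaper, but the size is never below $n^{\kappa(1-\rho)-o(1)}$. For example, $\rho=0.8$ and $n=N^2$ require about $N^{2.2}$ synapses. As $\rho\to1$, the exponent tends to $\alpha$, which is the noiseless scaling $m\approx N$.

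The two factors of the exponent have different sources. Gaussian isoperimetry shows that a cell with firing probability much above $n^{-\Gamma}$ is swamped by the noise of frequent items, whatever its receptive field. Hypercontractivity then limits how much a cell this sparse can say about the query, which gives $\kappa$. Cells that are polynomially denser or sparser are polynomially less useful (Lemma 7). At the optimum, each presentation modifies $m^{(1-\rho^2)/2+o(1)}$ synapses in expectation. Since $\beta=\infty$ is allowed, one-bit synapses suffice.

The spacing of the responses in Definition 1 is not important. The lower bound needs only two fixed, separated, bounded intervals for $f=0$ and $f=2$, with $0.9$ replaced by a constant close enough to 1. It therefore covers responses near $e^{-\beta f}$.

Earlier noise-tolerant sketches address different questions. The fly Bloom filter,² distance-sensitive Bloom filters³˒⁴ and hashing-based near-neighbor sketches⁵ store a given set of points. The lower bounds for distance-sensitive filters⁴ are counting arguments, which cannot detect the cost of locality. Work on streams with near-duplicates⁶ estimates the number of distinct items. The closest such result, MaxSketch,⁷ uses extremes of random projections and assumes noise variance $O(1/\ln^2 n)$. Theorem 2 concerns constant noise.

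Several ingredients are borrowed. Clustered stimuli and their sparse expansions were studied by Babadi and Sompolinsky.⁸ Hypercontractive lower bounds, and different filters for writing and reading, come from near-neighbor search.⁹˒¹⁰ The quantity $\sqrt{2\Gamma L}$ is the ground-state energy of a two-level random energy model.¹¹

### 3.2 Richer synapses and richer read-outs

One might hope to remove the dependence on $n$ by giving synapses graded input. One might also replace the sum by a median, a minimum or a downstream network. The next result addresses both.

**Theorem 3**

*(a) Suppose each cell reports one of $Q$ symbols at each presentation, by an arbitrary rule. Suppose its synapse sees the whole symbol sequence and knows which steps were empty. If the circuit counts, then $mQ\ge n^{\Gamma-o(1)}$.*

*(b) Suppose $A_j=\{x:\theta_j\cdot x>a_j\}$, where the $\theta_j$ are orthonormal, or are independent uniform unit vectors with $d\ge n^4$. Suppose each synapse retains $B\ge1$ bits about its spike train, and an arbitrary decoder sees these bits and the query. If, for every schedule, the decoder distinguishes $f=0$ from $f=1$ with probability at least $2/3$, then $mB\ge n^{\Gamma-o(1)}$.*

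We do not determine the exact exponents for these two larger classes.

### 3.3 One bit of feedback

**Theorem 4** *If $d\ge L^6$, the gated sketch counts with $m=\lceil N^{1+3\epsilon}L^2\rceil$. In fact, with probability $1-O(n^{-4})$, all its responses during the schedule are correct and its weights are integers in $[-3N,3N]$.*

For $N=L^4$, the gated sketch has size polylogarithmic in $n$, while every local circuit has size polynomial in $n$. The separation is exponential.

Updating only when necessary is an old device, familiar from conservative update in count sketches¹² and from mistake-gated learning.¹³ What is new is that no local rule can substitute for it. In the fly, familiarization requires activity in a dopamine neuron.¹⁴ Our results suggest a function for such a gate: it can stop noisy repetitions of familiar odors from wearing out the synapses that other odors need. The bounds are asymptotic, so they do not give numerical predictions for the fly.

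## 4. Note 3: Proof details

We write $X\lesssim Y$ if $X\le e^{C\sqrt L}\,Y$ for a constant $C$ depending only on $\rho$. This factor is $n^{o(1)}$.

### 4.1 Standard facts

Let $T_\eta\phi(x)=\mathbb E\,\phi(\eta x+\sqrt{1-\eta^2}\,g)$, so that $T_\eta T_{\eta'}=T_{\eta\eta'}$. Norms are with respect to $\gamma$.

- **Hypercontractivity.**¹⁵ We have $\|T_\eta\phi\|_2\le\|\phi\|_{1+\eta^2}$. A polynomial $\phi$ of degree $k$ has $\|\phi\|_q\le q^{k/2}\|\phi\|_2$ for $q\ge2$.
- **Borell's inequality.**¹⁶ If $\phi:\mathbb R^d\to[0,1]$ has mean $\bar\Phi(a)$ and $\gamma(\mathcal B)=\bar\Phi(\tau)$, then
$$\mathbb E[1_{\mathcal B^c}\,T_\eta\phi]\ge\Pr(X>a,\ U\le\tau),$$
where $X,U$ are standard normals with correlation $\eta\in(0,1)$.
- **Gaussian isoperimetry.**¹⁷ The $t$-neighborhood of a set of measure $\bar\Phi(\tau)$ has measure at least $\bar\Phi(\tau-t)$.

We use the Hellinger distance, $H^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$. Its square is jointly convex and subadditive over products. It is at most the $\chi^2$ divergence, the KL divergence, and twice the total variation distance. None of these increases under data processing.

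### 4.2 A hard schedule

Let $K=\min(N/L^3,n^\rho)$, and let $V$ be the largest power of two with $KV\le n/L^4$. Define

$$p_*=\exp\Big(-\big(\sqrt{\rho\ln K}+\sqrt{(1-\rho)\ln V}\big)^2\Big)=n^{-\Gamma+o(1)}.$$

By Cauchy–Schwarz, $p_*\ge1/(KV)$.

We build a random *background* with a Zipf-like frequency profile.

- For each power of two $v\le KV$, let $k_v=\min(K,KV/v)$. Take a Poisson$(5Lk_v)$ number of items of *type* $v$.
- Present each item of type $v$ a Poisson$(vG)$ number of times, where $G\sim\mathrm{Gamma}(3,1)$ is independent for each item.

Add $f\in\{0,2\}$ presentations of a further item, the *target*, which will be queried. Place all presentations at uniformly random distinct times.

With probability at least $1-n^{-5}$, each type has $O(Lk_v)$ items, each presented $O(Lv)$ times. The background then has $O(L^2K)\le N-1$ items and $O(L^3KV)\le n-2$ presentations. If it does not fit, we discard it. This changes Hellinger distances by $O(n^{-5/2})$, which we ignore below.

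### 4.3 What one synapse can learn

The first lemma says that no receptive field can avoid the background.

**Lemma 5 (Unavoidable interference)** *Let $\varrho\in\{\rho,\,2\rho/(1+\rho)\}$ and $1\le V'\le n^2/K$. Let $\phi:\mathbb R^d\to[0,1]$ have mean $p\ge n^{-6}$. Put $u=T_{\sqrt\varrho}\,\phi$ and*

$$p_0=\exp\Big(-\big(\sqrt{\varrho\ln K}+\sqrt{(1-\varrho)\ln V'}\big)^2\Big).$$

*(a) $K\,\mathbb E\min(1,V'u)\gtrsim\min(1,p/p_0)$.*

*(b) If $p\ge p_0$, there are $\eta\in[1/K,1]$ and $\lambda>0$ with $\gamma(u\ge\lambda)\ge\eta$ and $KV'\eta\lambda\gtrsim p/p_0$.*

PROOF: Put $\xi_0=\sqrt{2\ln K}$, $\zeta_0=\sqrt{2\ln V'}$ and $a_0=\sqrt\varrho\,\xi_0+\sqrt{1-\varrho}\,\zeta_0$, so that $p_0=e^{-a_0^2/2}$.

Replace $\phi$ by $\phi/2$, and write its new mean as $p=\bar\Phi(a)$ with $a\ge0$. In (b) we then have $a\le a_0$, since $\bar\Phi(a_0)\le p_0/2$. In (a) we may scale $\phi$ down further until $a\ge a_0$, since $\bar\Phi(a_0)\gtrsim p_0$.

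Let $X=\sqrt\varrho\,U+\sqrt{1-\varrho}\,Z$ for independent standard normals $U,Z$. In the $(U,Z)$ plane, the point

$$(\xi,\zeta)=(\xi_0,\zeta_0)+(a-a_0)\big(\sqrt\varrho,\sqrt{1-\varrho}\big)$$

lies on the line $X=a$. It satisfies $\xi^2+\zeta^2=\xi_0^2+\zeta_0^2+a^2-a_0^2=O(L)$. If $\tau\ge\xi-2$, the wedge $\{X>a,\,U\le\tau\}$ contains a unit square within distance $O(1)$ of this point. Therefore

$$\Pr(X>a,\ U\le\tau)\gtrsim e^{-(\xi^2+\zeta^2)/2}\ge\frac{p}{p_0KV'}.\tag2$$

For (a), let $\mathcal B=\{u>1/V'\}$ have measure $\bar\Phi(\tau)$. Borell's inequality gives

$$\mathbb E\min(1,V'u)\ge\bar\Phi(\tau)+V'\Pr(X>a,\ U\le\tau).$$

If $\tau\ge\xi$, apply (2). Otherwise, since $\zeta\ge\zeta_0$,

$$\bar\Phi(\tau)\gtrsim e^{-\xi^2/2}\ge V'e^{-(\xi^2+\zeta^2)/2}\ge p/(p_0K).$$

For (b), let $\mathcal B$ be a set of measure $1/K=\bar\Phi(\tau)$ on which $u$ is largest. Then $\tau\ge\xi_0-2\ge\xi-2$. Let $u^*$ be the decreasing rearrangement of $u$. Borell's inequality and (2) give

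$$\frac p{p_0KV'}\lesssim\int_{1/K}^1u^*(\eta)\,d\eta\le\ln K\cdot\sup_{\eta\ge1/K}\eta\,u^*(\eta).$$

Take $\eta$ attaining at least half the supremum, and $\lambda=u^*(\eta)$. $\square$

Now fix a set $A$ of measure $p$, and let $u=T_{\sqrt\rho}1_A$. An item of type $v$ with prototype $\mu$ causes Poisson$(RG)$ spikes, where $R=v\,u(\mu)$ is its *load*. This number has law

$$\nu_R(c)=\binom{c+2}2\frac{R^c}{(1+R)^{c+3}}.$$

For a law $\nu$ on the nonnegative integers, let $\chi_j(\nu)$ be the $L^2(\nu)$ norm of $\nu(c-j)/\nu(c)-1$. Its square is a $\chi^2$ divergence, so convolving $\nu$ with another law cannot increase it.

**Lemma 6 (Masking)**

*(a) If $R\ge1$, then $\chi_1(\nu_R)$ and $\chi_2(\nu_R)$ are $O(1/R)$.*

*(b) If $p\ge p_*$, there is a number $R_0\gtrsim p/p_*$ such that, with probability at least $1-n^{-5}$, some background item has load at least $R_0$.*

PROOF: The two likelihood ratios in (a) are

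$$\frac c{c+2}\Big(1+\frac1R\Big)\qquad\text{and}\qquad\frac{c(c-1)}{(c+1)(c+2)}\Big(1+\frac1R\Big)^2.$$

Each differs from 1 by $O(1/R+1/(c+1))$. The claim follows from

$$\sum_c\frac{\nu_R(c)}{(c+1)(c+2)}=\frac1{2(1+R)^2}.$$

For (b), take $\eta,\lambda$ from Lemma 5(b) with $\varrho=\rho$ and $V'=V$. Let $v$ be the largest power of two that is at most $KV\eta$. Then $k_v\ge1/\eta$, so the number of type-$v$ items with $u(\mu)\ge\lambda$ is Poisson with mean at least $5L$. Take $R_0=v\lambda$. $\square$

Let $\Delta(A)$ be the squared Hellinger distance between the laws of (query, spike train) under $f=0$ and $f=2$. Put $\kappa'=4/(1+\rho+2\rho^2)$. Note that $\kappa'>\kappa$ and $1<\kappa<2$.

**Lemma 7 (Information at one synapse)** *For every set $A$ of measure $p>0$,*

$$\Delta(A)\lesssim p_*^\kappa\,\min\Big\{(p/p_*)^{\kappa-1},\ (p_*/p)^{2-\kappa}\Big\}+p_*^{\kappa'}+n^{-3}.$$

*In particular, $\Delta(A)\lesssim p_*^\kappa$ for every $A$.*

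PROOF: Given the query and the number of spikes, the spike times are uniformly random under both hypotheses. So only the number matters. The target contributes a spike with probability at most $2p$, so $\Delta\le4p$. We may therefore assume $p\ge n^{-3}$.

Given $y$, one presentation of the target causes a spike with probability $q_1(y)=T_\rho1_A(y)$. Both cause spikes with probability $q_2(y)=T_{\sqrt\rho}(u^2)(y)\le q_1(y)$. Hypercontractivity gives $\|q_1\|_2^2\le p^\kappa$.

The background is independent of the target and the query. If its spike count has law $\nu$, then bounding $H^2$ by $\chi^2$ and using the triangle inequality in $L^2(\nu)$ gives

$$\Delta\le\big\|2q_1\,\chi_1(\nu)+q_2\,\chi_2(\nu)\big\|_2^2.\tag3$$

*Dense cells.* Suppose $p\ge p_*$, and that $R_0\ge1$ in Lemma 6(b). By convexity we may condition on the types and prototypes of the background. Except with probability $n^{-5}$, its spike count then has an independent summand of law $\nu_R$ with $R\ge R_0$. Lemma 6(a) and (3) give

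$$\Delta\lesssim p^\kappa(p_*/p)^2+n^{-5},$$

as required.

*Sparse cells.* In every other case $p\lesssim p_*$. The numbers of background items causing exactly $j$ spikes, for $j=1,2,\dots$, are independent Poisson variables. Their means are

$$h_j=\sum_v5Lk_v\,\mathbb E_\mu\,\nu_{vu(\mu)}(j).$$

A Poisson$(h)$ law has $\chi_1=h^{-1/2}$. Hence $\chi_j(\nu)\le h_j^{-1/2}$.

For $R\le1$ and $j\in\{1,2\}$ we have $\nu_R(j)\ge R^j/8$. For each $\mu$, keep only the largest type $v\le\min(V,1/u(\mu))$. It has $k_v=K$, and its load lies between $\frac12\min(1,Vu(\mu))$ and 1. Thus

$$h_j\gtrsim K\,\mathbb E\min(1,V^ju^j),\qquad j=1,2.$$

For $j=1$, Lemma 5(a) gives $h_1\gtrsim p/p_*$. Hence $\|q_1\|_2^2/h_1\lesssim p^{\kappa-1}p_*$.

For $j=2$, we treat two presentations $x,x'$ of one item as a single, less noisy presentation. Put $\varrho=2\rho/(1+\rho)$ and $\bar x=(x+x')/\sqrt{2+2\rho}$. Then $\bar x$ is standard Gaussian and has correlation $\sqrt\varrho$ with $\mu$. The difference $x-x'$ is independent of $(\mu,\bar x)$. It follows that

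$$u^2=T_{\sqrt\varrho}\,\phi,\qquad\text{where }\phi(\bar x)=\Pr(x,x'\in A\mid\bar x).$$

The mean of $\phi$ is $p_2=\mathbb Eu^2\ge n^{-6}$. Lemma 5(a) with $V'=V^2$ gives $h_2\gtrsim\min(1,p_2/p_0)$, where $p_0=p_*^{2/(1+\rho)}$. Hypercontractivity gives $\|q_2\|_2^2\le p_2^{2/(1+\rho\varrho)}$.

If $p_2\ge p_0$, then $\|q_2\|_2^2/h_2\lesssim p^\kappa\lesssim p^{\kappa-1}p_*$. Otherwise,

$$\|q_2\|_2^2/h_2\lesssim p_0\,p_2^{2/(1+\rho\varrho)-1}\le p_0^{2/(1+\rho\varrho)}=p_*^{\kappa'}.$$

Substituting into (3) finishes the proof. $\square$

### 4.4 Proof of Theorem 2(a)

Different cells see the same background, so their spike trains are dependent and their Hellinger distances need not add. The next lemma shows that a summing output cannot exploit this dependence, even with unbounded weights.

**Lemma 8 (Summation)** *If a local circuit with $m\le n^2$ counts, then for large $n$,*

$$\sum_j\mathbb E\,\Delta(A_j)\ge1/1200.$$

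PROOF: Fix $f\in\{0,2\}$, a schedule, and stimuli outside the exceptional set of Definition 1. For now, expectations are over the circuit alone.

For $0\le s\le1/2$, the number $\mathbb Ee^{is(S-f)}$ has real part at least $0.9\cos\frac14-0.1>0.77$. Its imaginary part is at most $0.9\sin\frac14+0.1<0.33$ in absolute value. So its argument stays within $\pm0.41$. Let $\Lambda_f$ be the continuous logarithm of $\mathbb Ee^{is(S-1)}$, evaluated at $s=1/2$. Then

$$\mathrm{Re}\,\Lambda_f\in[-0.27,0],\qquad (f-1)\,\mathrm{Im}\,\Lambda_f\in[0.09,\,0.91].$$

Set $\tilde Y_j=Y_j-1/m$ for random wiring, and $\tilde Y_j=Y_j$ for hand wiring. Define $\Psi_f=\sum_j\mathbb E[e^{i\tilde Y_j/2}-1]$.

- For random wiring, the $\tilde Y_j$ are i.i.d., so $\Psi_f=m(e^{\Lambda_f/m}-1)$. Thus $|\Psi_f|\le|\Lambda_f|\le1$, while $\mathrm{Im}\,\Psi_2\ge0.06$ and $\mathrm{Im}\,\Psi_0\le-0.06$.
- For hand wiring, the Poisson characteristic function gives $\Psi_f=\Lambda_f+i/2$.

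Now average over the hard schedule and the stimuli, and write $\mathbb E_f$ for the full expectation. Exceptional stimuli contribute at most $2mn^{-3}=o(1)$ to the average of $\Psi_f$. Put $\sigma_j=\sin(\tilde Y_j/2)$. Using $\sin^2\le2(1-\cos)$, in both cases we get

$$\sum_j(\mathbb E_2\sigma_j-\mathbb E_0\sigma_j)\ge0.1,\qquad\sum_j\mathbb E_f\,\sigma_j^2\le3.$$

The variable $\sigma_j$ depends only on $(A_j,F_j)$, the query and the spike train. By Cauchy–Schwarz,

$$|\mathbb E_2\sigma_j-\mathbb E_0\sigma_j|\le\sqrt{\mathbb E\Delta(A_j)}\,\sqrt{2\mathbb E_2\sigma_j^2+2\mathbb E_0\sigma_j^2}.$$

Summing over $j$ and applying Cauchy–Schwarz again gives $0.1\le\big(12\sum_j\mathbb E\Delta(A_j)\big)^{1/2}$. $\square$

Since $\kappa\Gamma<2$, we may assume $m\le n^2$. Lemmas 7 and 8 then give $m\gtrsim p_*^{-\kappa}=n^{\kappa\Gamma-o(1)}$. $\square$

### 4.5 Proof of Theorem 2(b)

Collect the prototypes and noise vectors as the columns of a Gaussian matrix $\omega$. For each unit vector $\theta$, the vector $\theta^\top\omega$ is standard Gaussian. For a function $\psi$ of this vector, define

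$$M_\psi(\omega)=\mathbb E_\theta\,\psi(\theta^\top\omega).$$

We need $M_\psi$ to be close to $\mathbb E\psi$, although $\omega$ may have far more columns than rows. The following lemma is in the spirit of the sampling theorem of Klartag and Regev.¹⁸

**Lemma 9 (Low dimension suffices)** *Let $d\ge L^6$, let $C$ be a constant, and let $\lambda>0$. Suppose $\psi=\psi_0+\psi_1$, where $\psi_0$ is orthogonal to all polynomials of degree less than $D$. Suppose also that $\|\psi_1\|_1\le\lambda$ and $\|\psi_0\|_2,\|\psi_1\|_2\le n^C\lambda$. Then with probability at least $1-n^{-4}$,*

$$|M_\psi-\mathbb E\psi|=o(\lambda).$$

PROOF: Let $\psi^{(k)}$ be the degree-$k$ Hermite component of $\psi$. The vectors $\theta^\top\omega$ and $\theta'^\top\omega$ have correlation $\theta\cdot\theta'$. So the $M_{\psi^{(k)}}$ are orthogonal, and

$$\|M_{\psi^{(k)}}\|_2^2=\|\psi^{(k)}\|_2^2\ \mathbb E(\theta\cdot\theta')^k.$$

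The moment on the right vanishes for odd $k$. For even $k$ it is decreasing and at most $(k/d)^{k/2}$.

The components with $k\ge D$ therefore have total norm at most $2n^C\lambda(D/d)^{D/4}$. This is $\lambda$ times a factor smaller than every fixed power of $1/n$. By Chebyshev's inequality, they contribute $o(\lambda)$ except with probability $n^{-5}$.

For $1\le k<D$ we have $\psi^{(k)}=\psi_1^{(k)}$. Hypercontractivity, followed by interpolation between $L^1$ and $L^2$, gives

$$\|\psi^{(k)}\|_2\le L^{k/2}\|\psi_1\|_{1+1/L}\le e^{2C}L^{k/2}\lambda.$$

Now $M_{\psi^{(k)}}$ is a polynomial in $\omega$ of degree at most $k\le L$. So for $q=L$,

$$\|M_{\psi^{(k)}}\|_q\le e^{2C}\lambda\,L^k(L/d)^{k/4}\le e^{2C}\lambda\,L^{-k/4}.$$

The sum of these components has $q$-norm $O(\lambda L^{-1/4})$. By Markov's inequality, it exceeds $e^5$ times this norm with probability at most $e^{-5q}=n^{-5}$. $\square$

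We now fix $\theta$ and compute over the stimuli. Write $s=\theta\cdot y$, and write the projection of the presentation at time $t$ as

$$X_t=\sqrt\rho\,U_{i_t}+\sqrt{1-\rho}\,Z_t.$$

**Most cells never spike.** By a union bound, with probability at least $1-2n^{-\epsilon}$ we have $U_i^2\le2(\alpha+\epsilon)L$ for all $i$, and $U_{i_t}^2+Z_t^2\le2(1+\epsilon)L$ for all $t$. The definition of $\Gamma_\epsilon$ then gives

$$\Pr\big(\max_tX_t>a\big)\le2n^{-\epsilon}.\tag4$$

**Splitting the response.** Factor the final weight as $w=W_0W_1$, where $W_1$ is due to the queried item and $W_0$ to the others. Then

$$-r(s)\,w=\psi_0+\psi_1,\qquad\psi_0=-r(s)W_0,\qquad\psi_1=r(s)W_0(1-W_1).$$

The factor $W_0$ depends on coordinates independent of $(s,W_1)$. So $\psi_0$ is orthogonal to polynomials of degree less than $D$. By (4), $\mathbb EW_0=1-o(1)$.

**The signal.** Let $J_f=\mathbb E[e^{bs-b^2/2}(1-W_1)]$. The exponential factor is a change of measure that shifts each $X_t$ of the queried item by $\rho b$. Thus $J_f$ is the mean of $1-W_1$ with the threshold lowered to

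$$a'=a-\rho b=\eta a,\qquad \eta=\frac1{1+\rho^2}.$$

In particular $J_f$ increases with $f$. Two presentations both exceed $a'$ with probability at most $\bar\Phi\big(a'\sqrt{2/(1+\rho)}\big)=o(P)$. Hence $J_f=(f+o(1))P$ for $f\le3$.

**The baseline.** Suppose $f\ge1$. Let $\pi=\bar\Phi(\tau)$ be the probability that the queried item causes a spike. Then $\tau\le a$, and $\pi\le2n^{-\epsilon}$ by (4). Each $X_t$ is 1-Lipschitz, so isoperimetry gives

$$J_f\ge(1-e^{-\beta})\,\bar\Phi(\tau-\rho b)\ge(1-e^{-\beta})\,\bar\Phi(\eta\tau)=\pi^{\eta^2+o(1)}.$$

Since $b^2=O(L)$ and $D=o(L)$, for each fixed $q\ge2$ we have

$$\|\ell\|_q\le\sum_{k<D}\frac{(qb^2)^{k/2}}{\sqrt{k!}}=n^{o(1)}.$$

Hölder's inequality with $q=1/(1-\eta)$ now gives $\mathbb E[|\ell(s)|(1-W_1)]\le n^{o(1)}\pi^\eta=o(J_f)$. So both $\mathbb E\psi_1$ and $\|\psi_1\|_1$ equal $(1+o(1))J_f$. This also holds for $f=0$, when all three vanish.

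**Conclusion.** We have $\|r\|_2^2\le e^{b^2}$, while $\|r\|_4$ and $1/P$ are $n^{O(1)}$. Apply Lemma 9 to $\psi_0+\psi_1$ with $\lambda=2J_f+P$. Apply it again to $r(s)^2$ with $\lambda=e^{b^2}$. With probability at least $1-2n^{-4}$ over the stimuli,

$$\mathbb E[S\mid\omega]=(1+o(1))\frac{J_f}P+o(1),\qquad\mathrm{var}(S\mid\omega)\le\frac{2e^{b^2}}{mP^2}.$$

The mean is $f+o(1)$ for $f\le2$, and at least $3-o(1)$ otherwise. By Chebyshev's inequality, the response is correct with probability at least $0.9$ when

$$m=\big\lceil200\,e^{b^2}/P^2\big\rceil=O\big(Le^{b^2+a'^2}\big)=O\big(Le^{a^2/(1+\rho^2)}\big)=O\big(Ln^{\kappa\Gamma_\epsilon}\big).\qquad\square$$

### 4.6 Proof of Theorem 3

**Part (a).** Use the hard schedule. The proof of Lemma 8 applies unchanged to symbol sequences, so it is enough to show $\Delta\lesssim Qp_*$ for each cell. As before, only the number of occurrences of each symbol matters. Let $p_c$ be the probability of symbol $c$.

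Condition on the types, prototypes and variables $G$ of the background. Its symbol counts are then independent Poisson variables, with means $\lambda_c$. Adding one occurrence of $c$ moves their law by squared Hellinger distance at most $\min(2,1/\lambda_c)$. Condition also on the target's two presentations. The triangle inequality and convexity give

$$\Delta\le4\sum_cp_c\,\mathbb E\min(2,1/\lambda_c).$$

Terms with $p_c<p_*$ are at most $2p_*$. For the others, Lemma 6(b) gives $\lambda_c\ge R_0G$ with $R_0\gtrsim p_c/p_*$, except with probability $n^{-5}$. Since $\mathbb E[1/G]=1/2$, these terms are also $\lesssim p_*$.

**Part (b).** We use the information-statistics method of Bar-Yossef et al.¹⁹ We may assume $m\le n$, and we condition on the circuit's randomness.

It is enough to treat orthonormal $\theta_j$. Indeed, for random $\theta_j$ the Gram matrix $\Sigma$ satisfies $\mathbb E\|\Sigma-I\|_F^2\le m^2/d\le n^{-2}$. So with probability $1-o(1)$, the joint law of the projections of our $O(n)$ Gaussian vectors is within $o(1)$ in total variation of the orthonormal case. The remaining component of $y$ is independent of these projections.

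By exchanging spikes and silences, assume $a_j\ge0$, and let $p_j=\bar\Phi(a_j)$. Fill all $n$ steps with independent uniform choices among the $N-1$ non-target items. For $f=1$, replace the presentation $x_t$ at a uniformly random time $t$ by a presentation $x'$ of the target.

Let $u_{ij}$ be the probability that item $i$ makes cell $j$ spike, given its prototype. Let $\bar u_j$ and $\bar v_j$ be the averages of $u_{ij}$ and $u_{ij}(1-u_{ij})$ over the non-target items.

Given the prototypes and the schedule, all spikes are independent. Let $\delta_{jt}$ be the squared Hellinger distance between the laws of synapse $j$'s state with and without a spike at time $t$. It does not depend on which item is scheduled at time $t$.

If that spike has probability $u$, its mutual information with the state is at least $u(1-u)\delta_{jt}$. This follows from $\mathrm{KL}\ge H^2$ and the triangle inequality. These mutual informations sum over $t$ to at most $B$. Averaging over the schedule and over $t$ gives

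$$\mathbb E[\delta_{jt}\mid\text{prototypes}]\le\min\big(2,\ B/(n\bar v_j)\big).$$

Now reveal to the decoder $t$, $x_t$, $x'$, the prototypes and the background schedule. The synaptic states are conditionally independent. State $j$ has the same law under both hypotheses unless $x_t$ or $x'$ lies in $A_j$. So the decoder's two views satisfy

$$H^2\le\sum_j\mathbb E\Big[(\bar u_j+p_j)\min\big(2,\ B/(n\bar v_j)\big)\Big].\tag5$$

Since $\mathbb E\bar u_j=p_j$, terms with $p_j\le p_*$ are at most $4p_*$.

For the other terms, use the notation of Lemma 5 with $\varrho=\rho$ and $V'=V$. Then $\vartheta=a_j/a_0\in[0,1]$. An item has $\theta_j\cdot\mu_i\in[\vartheta\xi_0-1,\vartheta\xi_0]$ with probability $\Omega(K^{-\vartheta^2})$, and such an item has $V^{-\vartheta^2}\lesssim u_{ij}\le1/2$. As $N\ge KL^3$, a Chernoff bound shows that with probability at least $1-n^{-5}$,

$$n\bar v_j\gtrsim(KV)^{1-\vartheta^2}\ge p_*^{\vartheta^2-1}=e^{-a_j^2/2}/p_*\ge p_j/p_*.$$

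Every term of (5) is therefore $\lesssim Bp_*$. A successful decoder needs $H^2=\Omega(1)$, so $mB\gtrsim1/p_*$. $\square$

### 4.7 Proof of Theorem 4

Consider the *ideal run*, in which exactly the first three presentations of each item are recorded. We show that all its responses, of which there are at most $n+1$, are within less than $1/2$ of $\min(f,3)$. By induction on time, the actual run then coincides with it.

Write $\hat x=x/\|x\|$. By standard Gaussian concentration, with probability at least $1-n^{-5}$, all inner products between normalized presentations are within $O(\sqrt{L/d})\le\rho/L^2$ of their nominal values. These are $\rho$ for the same item and $0$ for different items.

**The mean.** The definition of $r_0$ gives

$$\mathbb E_\theta\big[\mathrm{sign}(\theta\cdot x)\,r_0(\theta\cdot\hat y)\big]=(\hat x\cdot\hat y/\rho)^{D'}.$$

Since $D'\le L$, each recorded presentation of the queried item contributes $1+o(1)$. All the others together contribute at most $3NL^{-2D'}\le3/N$ in absolute value.

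**Clipping.** We have $|\mathbb E[\mathrm{sign}(Z)\mathrm{He}_{D'}(Z)]|=\sqrt{2/\pi}\,(D'-2)!!$, which gives $\|r_0\|_2\le2D'\rho^{-D'}$. Since $D'=o(\ln N)$, hypercontractivity gives $\|r_0\|_q=N^{o(1)}$ for $q=2+2/\epsilon$. Weights are at most $3N$ in absolute value. So replacing $r_0$ by $r_1$ changes the mean response by at most

$$3N\,\|r_0\|_q^q\,N^{-\epsilon(q-1)}=o(1).$$

**Concentration.** For fixed $\theta$, the ideal weight $w$ at a given time is a sum of $N$ independent mean-zero terms in $[-3,3]$. Let $w_{\max}=18\sqrt{NL}$. Hoeffding's inequality gives $\Pr(|w|>w_{\max})\le2n^{-18}$. By Markov's inequality, except with probability $2n^{-10}$ over the stimuli,

$$\Pr\nolimits_\theta(|w|>w_{\max})\le n^{-8}.$$

Fix such stimuli. Clipping the weights at $\pm w_{\max}$ changes the mean response by $o(1)$. As $m\le n^3$, it changes the response itself with probability at most $n^{-5}$. The clipped response is an average of $m$ independent terms bounded by $N^\epsilon w_{\max}$. It deviates from its mean by more than $1/4$ with probability at most

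$$2\exp\Big(-\frac m{32N^{2\epsilon}w_{\max}^2}\Big)=e^{-\Omega(N^\epsilon L)}\le n^{-5}.$$

A union bound over the responses gives total failure probability $O(n^{-4})$. Markov's inequality then shows that the sketch satisfies Definition 1. $\square$
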